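# Asymptotic Convergence Ranges of Perturbed Multi-step Iterative Algorithms for Strongly Monotone Mixed Quasi-variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the convergence range of the perturbed $m$-step algorithm (Mann, Ishikawa, three-step, and so on) depends on $m$. The problem is $0\in F(u)+W(u,u)$ in a real Hilbert space. Here $F$ is $\sigma$-strongly monotone and $1$-Lipschitz, each $W(\cdot,y)$ is maximal monotone, and its resolvent, at the step size $\rho$ in use, is $\mu$-Lipschitz in $y$. Let $\rho_m$ and $\mu_m$ be the suprema of those $\rho$ and $\mu$ for which coefficients fixed in advance give convergence for all such problems and all graph-convergent perturbations with the same $\mu$. For fixed $m$ and $\sigma\to0$ we prove that $\rho_m\sim2(m+1)\sigma$ and $\mu_m\sim(m+1)\sigma^2/2$. For small $\sigma$ we prove that, uniformly in $m$,
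$$\mu_m\asymp\sigma\rho_m\asymp\min\{m\sigma^2,\ \sigma^{4/3}(\log(1/\sigma))^{1/3}\}.$$
Thus additional steps enlarge the range, but only up to a ceiling. The ceiling is established by nonlinear perturbed problems in $\mathbb R^4$.

*Mathematics Subject Classification:* 47J20, 47J25, 49J40.

*Key words and phrases:* Mixed quasi-variational inequality; Maximal monotone operator; Perturbed multi-step algorithm with errors; Graph convergence; Halpern iteration.

## 1. Introduction

Resolvent methods turn a variational inclusion into a fixed point equation $u=Tu$. In 1994, Hassouni and Moudafi [6] studied an algorithm in which the resolvent is perturbed at each iteration. In 2000, Noor [10] proposed three-step schemes for variational inequalities. In 2006, Liu, Zhu, Kang and Ume [8] analysed a perturbed three-step algorithm with errors for quasi-variational inequalities whose resolvent is Lipschitz in a parameter. Their proof shows that $T$ is a contraction, so one step would serve as well as three. The equivalence theorems of Rhoades and Şoltuz [12] for strongly pseudocontractive mappings point in the same direction.

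This leaves a natural question about the algorithm of [8]. *How much stronger a dependence of the resolvent on its parameter can three steps tolerate than one or two, and what can be gained from arbitrarily many steps?*

In the notation of the abstract, the contraction argument applies when $\mu+\sqrt{1-2\rho\sigma+\rho^2}<1$. This forces $\rho<2\sigma$ and $\mu<1-\sqrt{1-\sigma^2}\sim\sigma^2/2$. In 2001, Zhao and Li [17] showed, for ordinary variational inequalities, that $I-T$ is strongly monotone when $\rho<4\sigma$; this corresponds to our case $m=1$, $\mu=0$. In 2006, Nesterov and Scrimali [9] treated the whole range $\mu<\sigma$ by a different algorithm, in the special case where the resolvents are projections. We know of no earlier result that determines the dependence on the number of steps.

We answer the question for general maximal monotone operators and small $\sigma$. As $\sigma\to0$, the optimal ranges are asymptotic to the following quantities (Theorem 5.2).

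| | contraction argument | Mann | Ishikawa | three steps | $m$ steps, $m$ fixed |
|---|---|---|---|---|---|
| $\rho$ | $2\sigma$ | $4\sigma$ | $6\sigma$ | $8\sigma$ | $2(m+1)\sigma$ |
| $\mu$ | $\sigma^2/2$ | $\sigma^2$ | $3\sigma^2/2$ | $2\sigma^2$ | $(m+1)\sigma^2/2$ |

Up to constant factors, the linear growth continues until $m$ reaches $\sigma^{-2/3}(\log(1/\sigma))^{1/3}$ and then stops (Theorem 5.3). The ceiling holds for all coefficient sequences chosen in advance, and its proof uses the perturbations allowed in [8]. It is not caused by a loss of solvability: for $\rho=\sqrt2$ the problem has a unique solution whenever $\mu<\sigma/\sqrt2$.

The inner steps of the algorithm form a Halpern iteration [4] for a mapping whose Lipschitz constant $\Lambda$ may exceed $1$. Such iterations were studied by Diakonikolas [3] in 2025 and by Bravo, Cominetti and Lee [2] in 2026. For general expansive mappings, the minimax optimal weights of [2] stay below $1/\Lambda$. We use the weights $j/(j+2)$ and the successive-difference estimate of Sabach and Shtern [14], and obtain the logarithmic factor by continuing past $1/\Lambda$.

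## 2. Preliminaries

Throughout, $H$ is a real Hilbert space and $0<\sigma<1$. The mapping $F:H\to H$ satisfies
$$\langle Fx-Fy,x-y\rangle\ge\sigma\|x-y\|^2,\qquad\|Fx-Fy\|\le\|x-y\|,\qquad\forall x,y\in H.$$
Any other Lipschitz constant is reduced to $1$ by scaling. Let $W:H\times H\to2^H$ be maximal monotone in its first argument. We seek $u\in H$ such that
$$0\in F(u)+W(u,u).\tag{2.1}$$
Writing $J_\rho^A=(I+\rho A)^{-1}$, we assume, for the step size $\rho>0$ in use, that
$$\|J_\rho^{W(\cdot,x)}(z)-J_\rho^{W(\cdot,y)}(z)\|\le\mu\|x-y\|,\qquad\forall x,y,z\in H.\tag{2.2}$$

The following problems have this form.

(a) For $\mu=0$, (2.1) is a strongly monotone inclusion.

(b) If $W(\cdot,y)$ is the normal cone of a closed convex set depending on $y$, it is the problem of [9].

(c) The problem $f\in g(u)-N(a(u),b(u),c(u))+W_0(g(u),d(u))$ of [8] corresponds to $F=g-N(a,b,c)-f$ and $W(x,y)=W_0(x-y+g(y),d(y))$. It is covered whenever this $F$ is strongly monotone and Lipschitz. If $I-g$ is $l$-Lipschitz, $d$ is $s$-Lipschitz and $W_0$ satisfies (2.2) with constant $\mu_0$, then $W$ satisfies (2.2) with $\mu=l+\mu_0s$.

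**Definition 2.1.** Maximal monotone operators $A_n$ *graph-converge* to $A$ if every point of the graph of $A$ is a strong limit of points of the graphs of $A_n$. We denote by $\mathcal P(\sigma,\rho,\mu)$ the class of data $(H,F,W,\{W_n\})$ in which $F$ is as above, $W$ and all $W_n$ are maximal monotone in the first argument and satisfy (2.2), and $W_n(\cdot,y)$ graph-converges to $W(\cdot,y)$ for every $y$.

These requirements on $W_n$ are those of [8, Theorem 4.1].

**Lemma 2.1.** (Minty, Attouch; see [1, 13]) *A mapping $J:H\to H$ equals $J_\rho^A$ for some maximal monotone $A$ if and only if $2J-I$ is nonexpansive. For any fixed $\rho>0$, graph convergence of $A_n$ to $A$ is equivalent to pointwise convergence of $J_\rho^{A_n}$ to $J_\rho^A$.*

**Lemma 2.2.** ([7]) *Suppose that nonnegative sequences satisfy $\alpha_{n+1}\le(1-t_n)\alpha_n+t_n\beta_n+\gamma_n$, where $t_n\le1$, $\sum t_n=\infty$, $\beta_n\to0$ and $\sum\gamma_n<\infty$. Then $\alpha_n\to0$.*

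**Lemma 2.3.** (a) (Borel–Carathéodory [15]) *If $h$ is entire and $\operatorname{Re}h\le A$ on $|\zeta-\zeta_0|\le2r$, then $|h|\le2A+3|h(\zeta_0)|$ on $|\zeta-\zeta_0|\le r$.*

(b) (Two-constants theorem [11]) *Let $h$ be entire, with $|h|\le M$ on a closed half-plane and $|h|\le\varepsilon M$ on a segment of its boundary. If the segment subtends the angle $\pi\omega$ at an interior point $\zeta$, then $|h(\zeta)|\le\varepsilon^\omega M$.*

## 3. A Perturbed Multi-step Iterative Algorithm with Errors

By the definition of the resolvent, the solutions of (2.1) are the fixed points of
$$Tx=J_\rho^{W(\cdot,x)}(x-\rho Fx).\tag{3.1}$$
Let $T_n$ be defined in the same way from $W_n$.

**Algorithm 3.1.** Fix $m\ge1$ and $u_0\in H$. For $n\ge0$ put $v_{n,0}=u_n$,
$$v_{n,j}=(1-a_{n,j}-b_{n,j})u_n+a_{n,j}T_nv_{n,j-1}+b_{n,j}p_{n,j},\qquad1\le j\le m,$$
and $u_{n+1}=v_{n,m}$. Here $a_{n,j},b_{n,j}\ge0$, $a_{n,j}+b_{n,j}\le1$, and the error vectors $p_{n,j}$ are bounded.

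**Remark 3.1.** For $m=3$ and problem (c), this is the recursion of [8, Algorithm 3.1]. The cases $m=1$ and $m=2$ are its Mann and Ishikawa forms.

We call the algorithm *error-free* if all $b_{n,j}$ vanish. For a mapping $T$ and inner coefficients $a_1,\dots,a_{m-1}\in[0,1]$, define
$$v_0=u,\qquad v_j=(1-a_j)u+a_jTv_{j-1},\qquad G_T(u)=Tv_{m-1}.\tag{3.2}$$
An error-free iteration is then $u_{n+1}=(1-a_{n,m})u_n+a_{n,m}G_{T_n}(u_n)$, with $a_j=a_{n,j}$.

**Definition 3.1.** The pair $(\rho,\mu)$ is *$m$-admissible* if there are coefficients $a_{n,j}\in[0,1]$ with the following property: for all data in $\mathcal P(\sigma,\rho,\mu)$, problem (2.1) has a unique solution, and the error-free algorithm converges strongly to it from every $u_0$. Put
$$\rho_m=\sup\{\rho:(\rho,0)\text{ is $m$-admissible}\},$$
$$\mu_m=\sup\{\mu:(\rho,\mu)\text{ is $m$-admissible for some }\rho\}.$$

Both numbers are nondecreasing in $m$, since one may insert a first step with coefficient $0$. Moreover,
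$$\mu_m\le\sigma\rho_m.\tag{3.3}$$
Indeed, if $(\rho,\mu)$ is admissible, so is $(\rho,0)$. Also $\mu<\rho\sigma$, because for $F=\sigma I$ and $W(x,y)=-\sigma y$ condition (2.2) holds with constant $\rho\sigma$ and every point is a solution.

## 4. Existence and Convergence

In this section we put
$$\Lambda=1+\rho^2/2,\qquad\delta=\rho\sigma-\Lambda\mu,$$
and assume that $\delta>0$.

**Theorem 4.1.** *If (2.2) holds and $\delta>0$, then (2.1) has a unique solution, and for all $x,y\in H$,*
$$\begin{gathered}\|Tx-Ty\|\le\Lambda\|x-y\|,\\ \langle x-y-(Tx-Ty),\ Tx-Ty+\rho(Fx-Fy)\rangle\ge\delta\|x-y\|^2.\end{gathered}\tag{4.1}$$

*Proof.* Let $0\le\lambda\le1$, and put $v=x-y$, $\varphi=\rho(Fx-Fy)$, $w=v-\varphi$ and $t=\lambda(Tx-Ty)$. Then
$$\|w\|\le\sqrt{1-2\rho\sigma+\rho^2}\,\|v\|\le(\Lambda-\rho\sigma)\|v\|.$$
We also have
$$\|t-w/2\|\le\|w\|/2+\mu\|v\|.$$
For $\lambda=1$ this follows from Lemma 2.1 and (2.2). It is obvious for $\lambda=0$, and follows by convexity in between. Hence $\|t\|\le\|w\|+\mu\|v\|\le\Lambda\|v\|$. Squaring the last display gives $\|t\|^2-\langle t,w\rangle\le\mu\Lambda\|v\|^2$, so
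$$\langle v-t,t+\varphi\rangle=\langle v,\varphi\rangle+\langle t,w\rangle-\|t\|^2\ge\delta\|v\|^2.$$
The case $\lambda=1$ proves (4.1).

For every $\lambda$ we obtain $\|v-t\|\ge\delta\|v\|/(\Lambda+\rho)$. Suppose that $I-\lambda T$ is bijective and $|\lambda'-\lambda|\Lambda<\delta/(\Lambda+\rho)$. Then $x\mapsto(I-\lambda T)^{-1}(b+(\lambda'-\lambda)Tx)$ is a contraction for each $b\in H$, so $I-\lambda'T$ is bijective. Starting from $\lambda=0$, we reach $\lambda=1$ in finitely many steps. ∎

**Lemma 4.1.** *Let $T$ be any mapping that satisfies (4.1) and has a fixed point $u^*$. Then*
$$\langle u-G_T(u),u-u^*\rangle\ge\gamma\|u-u^*\|^2,\qquad\forall u\in H,$$
*in each of the following cases.*

(a) *$a_j=1$ for all $j$, $m\rho<1$, and*
$$\gamma=m\delta-\frac{m^2\rho^2}{2(m+1)^2}-\frac{m}{2(1-m\rho)}\Big(\frac{\rho}{m+1}+2m\delta\Big)^2.$$

(b) *$a_j=j/(j+2)$ for all $j$, $4\rho\Lambda^m(1+\log m)+(m+1)\delta\le1$, and*
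$$\gamma=\frac{(m+2)\delta}{6}-\frac{\rho^2}{2}.$$

*Proof.* After a translation and a dilation we may assume that $u^*=0$ and $\|u\|=1$. Sums run over $0\le j\le m-1$. Put
$$x_j=u-Tv_j,\qquad y_j=u-v_j=a_jx_{j-1},\qquad r_j=v_j-Tv_j=x_j-y_j,$$
where $a_0=0$ and $x_{-1}=0$. Let $x=x_{m-1}=u-G_T(u)$ and $e=u+\rho(Fu-F0)$. Apply (4.1) to $v_j$ and $0$, and use $\|Fv_j-Fu\|\le\|y_j\|$. This gives
$$\langle r_j,e\rangle\ge\langle r_j,x_j\rangle+\delta\|v_j\|^2-\rho\|r_j\|\,\|y_j\|.\tag{4.2}$$
Note also that
$$\langle x,u\rangle\ge\langle x,e\rangle-\rho\|x\|.\tag{4.3}$$

(a) Here $r_j=x_j-x_{j-1}$. Put $R=\sum\|r_j\|$, so that $R\ge\|x\|$. Then
$$\sum\langle r_j,x_j\rangle=\frac12\|x\|^2+\frac12\sum\|r_j\|^2\ge\frac12\|x\|^2+\frac{R^2}{2m}.$$
Moreover, $\sum\|r_j\|\|y_j\|\le R^2/2$ and $\|v_j\|^2\ge1-2R$. Summing (4.2) and using (4.3), we get
$$\langle x,u\rangle\ge m\delta+\Big[\frac{\|x\|^2}{2}-\frac{m\rho}{m+1}\|x\|\Big]+\Big[\frac{1-m\rho}{2m}R^2-\Big(\frac{\rho}{m+1}+2m\delta\Big)R\Big].$$
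Minimizing each bracket proves (a).

(b) Put $s_j=(j+1)(j+2)$ and $X=\sum(j+1)\|x_j\|^2$. Since $s_ja_j=s_{j-1}$, we have $s_jr_j=s_jx_j-s_{j-1}x_{j-1}$. Together with $2\langle x_{j-1},x_j\rangle\le\|x_{j-1}\|^2+\|x_j\|^2$, this gives
$$\sum s_jr_j=s_{m-1}x,\qquad\sum s_j\langle r_j,x_j\rangle\ge\tfrac12s_{m-1}\|x\|^2+X.\tag{4.4}$$
From $(j+1)a_j^2\le j$ we get $\sum(j+1)\|y_j\|^2\le X$. As $\|v_j\|^2\ge\frac12-\|y_j\|^2$, it follows that
$$\sum s_j\|v_j\|^2\ge\frac{m+2}{6}s_{m-1}-(m+1)X.\tag{4.5}$$

Next let $D_j=s_{j-1}\|x_j-x_{j-1}\|$, so that $D_0=0$. We have $\|x_{j+1}-x_j\|\le\Lambda\|y_{j+1}-y_j\|$ and
$$y_{j+1}-y_j=a_j(x_j-x_{j-1})+(a_{j+1}-a_j)x_j,\qquad s_j(a_{j+1}-a_j)\le2.$$
Thus $D_{j+1}\le\Lambda(D_j+2\|x_j\|)$, whence $D_j\le2\Lambda^m\sum_k\|x_k\|$. Since $s_j\|r_j\|\le D_j+2(j+1)\|x_j\|$, the Cauchy–Schwarz inequality yields
$$\sum s_j\|r_j\|\|y_j\|\le2\Lambda^m\Big(\sum\|x_j\|\Big)^2+2X\le4\Lambda^m(1+\log m)X.\tag{4.6}$$

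Multiply (4.2) by $s_j$, sum, and insert (4.4)–(4.6). By hypothesis the total coefficient of $X$ is nonnegative. Therefore $\langle x,e\rangle\ge\frac12\|x\|^2+(m+2)\delta/6$, and (4.3) proves (b). ∎

**Theorem 4.2.** *Suppose that $\delta>0$ and that case (a) or (b) of Lemma 4.1 holds with $\gamma>0$. Put $B=1+\Lambda^m$, and assume that*

(i) *$a_{n,j}\to a_j$ and $b_{n,j}\to0$ for each $j<m$;*

(ii) *$a_{n,m}\le\gamma/(2B^2)$ and $\sum_na_{n,m}=\infty$;*

(iii) *$\sum_nb_{n,m}<\infty$ or $b_{n,m}=o(a_{n,m})$.*

*Then, for all data in $\mathcal P(\sigma,\rho,\mu)$, Algorithm 3.1 converges strongly to the unique solution of (2.1). In particular, $(\rho,\mu)$ is $m$-admissible.*

*Proof.* Translate the solution to $0$. By Lemma 2.1, $T_n0\to0$. The mapping $S_n=T_n-T_n0$ satisfies (4.1) and fixes $0$. Form $G_n=G_{S_n}$ with the limit coefficients $a_j$. Then $\|u-G_nu\|\le B\|u\|$, so Lemma 4.1 gives
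$$\|(1-t)u+tG_nu\|\le(1-\gamma t/2)\|u\|,\qquad0\le t\le\gamma/B^2.\tag{4.7}$$
By (i), the uniform Lipschitz bound and induction over the inner steps, there are $\varepsilon_n\to0$ such that
$$\|T_nv_{n,m-1}-G_nu_n\|\le\varepsilon_n(1+\|u_n\|).$$
For large $n$ we have $b_{n,m}\le1/2$ and $\varepsilon_n\le\gamma/4$. Using (4.7) with $t=a_{n,m}/(1-b_{n,m})$, we obtain
$$\|u_{n+1}\|\le(1-\gamma a_{n,m}/4)\|u_n\|+a_{n,m}\varepsilon_n+b_{n,m}\|p_{n,m}\|.$$
Lemma 2.2 shows that $u_n\to0$. ∎

## 5. Non-convergence and the Optimal Ranges

The counterexamples are built in $\mathbb C$ or $\mathbb C^2$, with the real inner product $\operatorname{Re}\sum x_k\bar y_k$. Put
$$\vartheta=\arcsin\sigma,\qquad Fu=(\sigma-i\cos\vartheta)u,\qquad w=1-\rho\sigma+i\rho\cos\vartheta.$$
Then $u-\rho Fu=wu$ and $w\ne0$.

Let $\mathcal T$ be the class of mappings $T$ such that $T0=0$ and $T-\frac w2I$ is $\frac{|w|}2$-Lipschitz. If $T\in\mathcal T$, then $x\mapsto T(x/w)$ is a resolvent by Lemma 2.1. Hence $T$ has the form (3.1) with $\mu=0$.

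Let $D$ be the closed disc with diameter $[0,w]$; compare the scaled relative graphs of [13]. Then $zI\in\mathcal T$ for $z\in D$, and for $r>0$,
$$re^{i\theta}\in D\iff r\le\cos\theta+\rho\sin(\theta-\vartheta).\tag{5.1}$$

**Lemma 5.1.** *Let $0<m\theta<\pi/2$ and $r=\cos\theta+\rho\sin(\theta-\vartheta)>0$. If $(r+\mu)^m\cos m\theta\ge1$, then $(\rho,\mu)$ is not $m$-admissible. A single linear problem in the plane, with $W_n=W$, defeats all choices of coefficients.*

*Proof.* By Lemma 2.1 and (5.1), the formula $J_\rho^{W(\cdot,y)}(x)=e^{i\theta}(rx/w+\mu y)$ defines a family satisfying (2.2). For it, $T$ is multiplication by $z=(r+\mu)e^{i\theta}$, and $0$ is a solution.

The function $t\log|z|+\log\cos t\theta$ is concave on $[0,m]$ and nonnegative at both ends. Hence $\operatorname{Re}z^j\ge1$ for $0\le j\le m$. An error-free iteration multiplies $u_n$ by a convex combination of these powers, so $|u_{n+1}|\ge|u_n|$. ∎

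Taking $\theta=\vartheta$ and $\theta=2\vartheta$, we find that for $m\vartheta<\pi/4$,
$$\mu_m\le(\cos m\vartheta)^{-1/m}-\cos\vartheta,\qquad\sigma\rho_m\le(\cos2m\vartheta)^{-1/m}-\cos2\vartheta.\tag{5.2}$$

For large $m$, a convex combination of powers can be small on all of $D$ through cancellation (Example 6.2). We shall destroy this cancellation with a nonlinear term that selects only some of the inner steps. The following estimate, in the spirit of the classical gap theorems for power series, shows that the selected terms cannot cancel.

**Lemma 5.2.** *Let $\tau>0$ be sufficiently small and $K=\lceil\tau^{-2}\rceil$. Let $\{c_j\}_{j\in\mathbb Z}\subset[0,1]$ have finite support. If, for some $k$, we have $c_k\ge1/20$ and $c_j=0$ for $k<j\le k+2K$, then*
$$\int_\tau^{4\tau}\Big|\sum_jc_je^{ij\theta}\Big|\,d\theta\ge\tau^{75}.$$

*Proof.* We may take $k=0$. Suppose that the integral is less than $\tau^{75}$. Fix a smooth function $\chi:\mathbb R\to[0,1]$, supported in $[1,4]$ and equal to $1$ on $[2,3]$, and put
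$$\phi_j=\frac1{2\pi}\int\chi(\theta/\tau)e^{-ij\theta}\,d\theta.$$
Then $\sum\phi_je^{ij\theta}=1$ on $[2\tau,3\tau]$, and $|\phi_j|\le C_N\tau(1+\tau|j|)^{-N}$ for every $N$. So for small $\tau$,
$$\sum_{|j|>K}|\phi_j|\le\tau^{75},\qquad\sum_j|j\phi_j|=O(1/\tau).$$
Our supposition gives $|\sum_j\phi_jc_{l-j}|\le\tau^{75}$ for every $l$. Hence the numbers $d_l=\sum_{|j|\le K}\phi_jc_{l-j}$ satisfy $|d_l|\le2\tau^{75}$.

Put $h(\zeta)=\sum_{j\le0}c_je^{j\zeta}$ and $\Phi(\zeta)=\sum_{|j|\le K}\phi_je^{j\zeta}$. Because $c_1=\dots=c_{2K}=0$,
$$h(\zeta)\Phi(\zeta)=\sum_{l\le K}d_le^{l\zeta}.$$
Consider the segment $\zeta=1/K+i\theta$, $2\tau\le\theta\le3\tau$. There the right side has modulus at most $4eK\tau^{75}$, while
$$|\Phi(\zeta)-1|\le\frac2K\sum_j|j\phi_j|+\tau^{75}\le\frac12.$$
Thus $|h|\le22K\tau^{75}$ on the segment. On the whole half-plane $\operatorname{Re}\zeta\ge1/K$ we have $|h|\le2K$.

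At the point $1/K+\tau$ the segment subtends the angle $\arctan3-\arctan2>\pi/25$. Since all $c_j$ are nonnegative, Lemma 2.3(b) gives
$$1/20\le h(1/K+\tau)\le22K\tau^3\le44\tau.$$
This is false for small $\tau$. ∎

**Lemma 5.3.** *There is an absolute constant $\sigma_0>0$ with the following property. Let $\sigma\le\sigma_0$, $\tau=25(\sigma\log(1/\sigma))^{1/3}$ and $\rho\ge20\tau$. For every $m$ and all $a_1,\dots,a_{m-1}\in[0,1]$, there are $T\in\mathcal T$ on $\mathbb C^2$ and $u\ne0$ such that*
$$\langle G_T(u),u\rangle\ge(1+\tau\vartheta)\|u\|^2.$$

*Proof.* None of the smallness requirements on $\sigma$ below depends on $\rho$, $m$ or the $a_j$. Put
$$\Gamma=\lceil160\tau^{-2}\log(1/\tau)\rceil,\qquad\beta=e^{-\tau^2\Gamma/2}.$$
As $\sigma\to0$, we have $\vartheta\Gamma/\tau\to160/(3\cdot25^3)$, $\tau^4/\vartheta\to0$ and $\tau^4\Gamma\to0$. In particular we may assume that
$$\vartheta\Gamma\le\tau/240,\qquad\beta\le\tau^{80}\le1/(e\Gamma).\tag{5.3}$$
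For $2\vartheta\le\theta\le5\tau$, the bound on $r$ in (5.1) is at least $1-\theta^2/2+20\tau\sin(\theta/2)\ge1+6\tau\theta$. Therefore
$$\Omega:=\{re^{i\theta}:2\vartheta\le\theta\le5\tau,\ 0<r\le e^{4\tau\theta}\}\subset D.$$

Number the points of (3.2) backwards, $\hat v_j=v_{m-1-j}$. Define the nonincreasing sequence
$$\pi_0=1,\qquad\pi_j=a_{m-1}\cdots a_{m-j}\quad(0<j<m),\qquad\pi_j=0\quad(j\ge m).$$
Suppose that, in one complex coordinate, $T\hat v_j=z\hat v_j+e_j$ for all $j$. Backward induction in (3.2) gives, in that coordinate,
$$\pi_j(T\hat v_j-u)=\sum_{k\ge0}\pi_{j+k}z^k\big((z-1)u+e_{j+k}\big).\tag{5.4}$$
In particular $G_{zI}=P(z)I$, where
$$P(z)=1+(z-1)Q(z),\qquad Q(z)=\sum_j\pi_jz^j.$$
The polynomial $P$ is a convex combination of powers, so $|P|\le1$ on the closed unit disc.

*Case 1: $\pi_{(l+1)\Gamma}\le\max\{\pi_{l\Gamma}/e,\ \beta^l\}$ for every $l\ge1$.*

Put $S=Q(1)$, so that $S\ge\max\{1,\Gamma\pi_\Gamma\}$. Induction and (5.3) give $\pi_{l\Gamma}\le e^{1-l}S/\Gamma$ for $l\ge1$. Summing over blocks of length $\Gamma$, we get
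$$\sum_j\pi_j(j+1)e^{(j+1)/(2\Gamma)}\le\Gamma S\Big(e^{1/2}+\sum_{l\ge1}(l+1)e^{(3-l)/2}\Big)\le30\Gamma S.$$
Let $\theta=2\vartheta$, $\zeta=(\tau+i)\theta$ and $z=e^\zeta\in\Omega$. We have
$$P(z)-1=\sum_j\pi_j\int_j^{j+1}\zeta e^{t\zeta}\,dt,\qquad|\zeta e^{t\zeta}-\zeta|\le2\theta^2te^{t/(2\Gamma)}\quad(t\ge0).$$
By (5.3), $\operatorname{Re}P(z)-1\ge S\theta(\tau-60\theta\Gamma)\ge\tau\vartheta$. So $T=zI$ has the required property.

*Case 2: the inequality of Case 1 fails for some $l\ge1$.*

With $j_1=l\Gamma$, we then have
$$\pi_{j_1}e^{\tau^2j_1}\ge\beta^{-l}\ge\tau^{-80},\qquad\pi_{j_1+k}\ge\pi_{j_1}/e\quad(0\le k\le\Gamma).\tag{5.5}$$
We may assume that $\operatorname{Re}P<2$ on $\Omega$, since otherwise some $T=zI$ works. For $\tau\le\theta\le4\tau$, the exponential maps the disc $|\zeta-i\theta|\le2\tau^2$ into $\Omega$. Lemma 2.3(a), applied to $P(e^\zeta)$, gives
$$|P(z)|\le7,\qquad|Q(z)|\le9/\tau\qquad(z=e^{\tau^2+i\theta},\ \tau\le\theta\le4\tau).\tag{5.6}$$

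The first coordinate of $T$ will serve to select inner steps. Put $z_0=e^{-1/\Gamma+3i\vartheta}$, and let $\xi_j$ be the points $\hat v_j$ for the scalar mapping $x\mapsto z_0x$ started at $1$. Define
$$\ell(x)=\frac1\Gamma\operatorname{Re}\frac{1-z_0x}{1-z_0},\qquad x\in\mathbb C.$$
Its Lipschitz constant is at most $1/(\Gamma(e^{1/\Gamma}-1))\le1$. By (5.4), whenever $\pi_j>0$,
$$\ell(\xi_j)=\frac1\Gamma\sum_{k\ge0}\frac{\pi_{j+k}}{\pi_j}e^{-k/\Gamma}\cos3k\vartheta.$$
Replacing the cosines by $1$ increases this expression by at most $3\vartheta\Gamma\le\tau$. Hence (5.5) implies
$$\ell(\xi_{j_1})\ge e^{-1}(1-e^{-1})-\tau>1/5.$$
Splitting the sum at an index $k\ge1$ gives $\ell(\xi_j)\le k/\Gamma+\pi_{j+k}/\pi_j$. Consequently,
$$\ell(\xi_j)>1/10\quad\Longrightarrow\quad\pi_{j+k}\ge\pi_j/20\quad(0\le k\le\Gamma/20).\tag{5.7}$$

For $1/10\le t\le1/5$ put
$$E_t=\{j:\pi_j>0,\ \ell(\xi_j)>t\},\qquad f_t(z)=\sum_{j\in E_t}\pi_jz^j.$$
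Let $M$ be the maximum of $\pi_je^{\tau^2j}$ over $E_t$, attained at $j^*$. Since $j_1\in E_t$, we have $M\ge\tau^{-80}$. Set $c_j=\pi_je^{\tau^2j}/M$ on $E_t$, and $c_j=0$ elsewhere.

If $0\le k\le\Gamma/20$ and $j^*+k\in E_t$, then (5.7) gives
$$1\ge c_{j^*+k}\ge e^{\tau^2k}/20,$$
so $k\le3\tau^{-2}$. For the largest such $k$, the term $c_{j^*+k}$ is at least $1/20$. It is followed by $2K$ zeros, because $\Gamma/20\ge3\tau^{-2}+2K$. Lemma 5.2 therefore yields
$$\int_\tau^{4\tau}|f_t(e^{\tau^2+i\theta})|\,d\theta\ge\tau^{-5}.$$
Integrating in $t$, we find a single point $z=e^{\tau^2+i\theta}$, with $\tau\le\theta\le4\tau$, such that
$$\int_{1/10}^{1/5}|f_t(z)|\,dt\ge\frac{\tau^{-6}}{30}\ge\tau^{-5}.$$

We now use the standard duality with Lipschitz functions on the line. Choose a step function $\alpha$ with $|\alpha|=1$ and $\alpha(t)f_t(z)=|f_t(z)|$, and put
$$\psi(x)=\int_{1/10}^{1/5}\alpha(t)\big(\mathbf 1_{\{\ell(x)>t\}}-\mathbf 1_{\{\ell(0)>t\}}\big)\,dt.$$
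Then $\psi$ is $1$-Lipschitz and $\psi(0)=0$. By (5.6),
$$\operatorname{Re}\sum_j\pi_jz^j\psi(\xi_j)\ge\tau^{-5}-|Q(z)|/10\ge\tau^{-5}-\tau^{-1}.$$

Finally, define
$$T(x,y)=(z_0x,\ zy+\tau^4\psi(x)).$$
The discs of radius $\tau^4$ about $z_0$ and $z$ lie in $\Omega\subset D$. So $|z_0-w/2|$ and $|z-w/2|$ are at most $|w|/2-\tau^4$, and $T\in\mathcal T$. For $u=(1,1)$, formulas (5.4) and (5.6) give
$$\begin{aligned}\langle G_T(u),u\rangle&=\operatorname{Re}\Big(P(z_0)+P(z)+\tau^4\sum_j\pi_jz^j\psi(\xi_j)\Big)\\&\ge-8+\tau^{-1}-\tau^3\ge2\|u\|^2.\qquad∎\end{aligned}$$

**Theorem 5.1.** *Let $\sigma\le\sigma_0$ and $\rho\ge500(\sigma\log(1/\sigma))^{1/3}$. For every $m$ and all coefficients $a_{n,j}\in[0,1]$, there are data in $\mathcal P(\sigma,\rho,0)$ with $H=\mathbb R^4$, and a starting point, for which the error-free perturbed algorithm does not converge to the solution.*

*Proof.* Put $c=\tau\vartheta$, $t_n=a_{n,m}$ and $\eta=c/(|w|+\dots+|w|^m)$. Start from any $u_0\ne0$ in $\mathbb C^2$, and construct the $T_n$ inductively.

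The class $\mathcal T$ is invariant under conjugation by unitary mappings and dilations, and these act transitively on $\mathbb C^2\setminus\{0\}$. So, given $u_n\ne0$ and the inner coefficients of iteration $n$, Lemma 5.3 provides $\hat T\in\mathcal T$ with
$$\langle G_{\hat T}(u_n),u_n\rangle\ge(1+c)\|u_n\|^2.$$
Let $\Pi_n$ be the projection onto the ball of radius $\eta\|u_n\|$ about $0$, and put
$$T_n=\tfrac w2I+(\hat T-\tfrac w2I)\circ(I-\Pi_n).$$
Since $I-\Pi_n$ is nonexpansive, $T_n\in\mathcal T$. The mappings $T_n$ and $\hat T$ are $|w|$-Lipschitz and differ by at most $|w|\eta\|u_n\|/2$. Hence $\|G_{T_n}(u_n)-G_{\hat T}(u_n)\|\le c\|u_n\|/2$, and so
$$\|u_{n+1}\|\ge(1+ct_n/2)\|u_n\|.$$

If $\sum t_n=\infty$, then $\|u_n\|\to\infty$. The resolvents $x\mapsto T_n(x/w)$ then coincide with $I/2$ on balls that exhaust the space. By Lemma 2.1, the corresponding $W_n$ graph-converge to $W=I/\rho$, so the data belong to $\mathcal P(\sigma,\rho,0)$.

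If $\sum t_n<\infty$, choose $n_0$ such that $t_n<1$ for $n\ge n_0$. Use the construction only for $n<n_0$, and let $W$ and all later $W_n$ be the normal cone of $\{0\}$. The solution is $0$, whereas $u_n\to u_{n_0}\prod_{n\ge n_0}(1-t_n)\ne0$. ∎

We can now answer the question of the introduction.

**Theorem 5.2.** *Fix $m\ge1$, $x>0$ and $\nu\ge0$. For all sufficiently small $\sigma$, the pair $(x\sigma,\nu\sigma^2)$ is $m$-admissible if*
$$\nu<x-\frac{x^2}{2(m+1)},$$
*and is not $m$-admissible if the opposite strict inequality holds. Moreover,*
$$\lim_{\sigma\to0}\frac{\rho_m}{\sigma}=2(m+1),\qquad\lim_{\sigma\to0}\frac{\mu_m}{\sigma^2}=\frac{m+1}{2}.$$
*These statements remain true if Definition 3.1 is restricted to data with $W_n=W$.*

*Proof.* For $\rho=x\sigma$ and $\mu=\nu\sigma^2$, the constant in Lemma 4.1(a) is
$$\gamma=m\sigma^2\Big(x-\nu-\frac{x^2}{2(m+1)}+o(1)\Big).$$
Under the stated inequality, $\delta$ and $\gamma$ are positive for small $\sigma$, and Theorem 4.2 applies.

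For the converse, take $\theta=x\sigma/(m+1)$ in Lemma 5.1. Then
$$\log\big((r+\mu)^m\cos m\theta\big)=m\sigma^2\Big(\nu-x+\frac{x^2}{2(m+1)}+o(1)\Big),$$
which is positive for small $\sigma$ under the opposite inequality.

The choices $\nu=0$ and $x=m+1$, respectively, give the lower bounds for the two limits. The upper bounds follow by expanding (5.2). All the counterexamples used have $W_n=W$. ∎

**Theorem 5.3.** *Put $m_*=\sigma^{-2/3}(\log(1/\sigma))^{1/3}$. There is an absolute constant $\sigma_1>0$ such that, for all $\sigma\le\sigma_1$ and all $m\ge1$,*
$$\frac{\sigma^2}{50}\min\{m,m_*\}\le\mu_m\le\sigma\rho_m\le500\,\sigma^2\min\{m,m_*\}.$$

*Proof.* Let $m\le m_*$, $\rho=m\sigma/12$ and $\mu=m\sigma^2/48$. For small $\sigma$ we have $\Lambda\le2$, so $\rho\sigma/2\le\delta\le\rho\sigma$. Also
$$\Lambda^m\le e^{m^3\sigma^2/288}\le\sigma^{-1/288}.$$
It follows that $4\rho\Lambda^m(1+\log m)+(m+1)\delta\to0$ as $\sigma\to0$, uniformly in $m\le m_*$. Thus Lemma 4.1(b) holds, with $\gamma\ge\rho^2/2$, and Theorem 4.2 gives $\mu_m\ge m\sigma^2/48$. For $m>m_*$ we use $\mu_m\ge\mu_{\lfloor m_*\rfloor}$. This proves the first inequality.

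The second inequality is (3.3).

Since $m_*\sigma\to0$, (5.2) gives $\sigma\rho_m\le(2+o(1))(m+1)\sigma^2$, uniformly in $m\le m_*$. For every $m$, Theorem 5.1 gives $\rho_m\le500\sigma m_*$. Together these prove the third inequality. ∎

**Remark 5.1.** The negative results concern Algorithm 3.1, with coefficients independent of the problem, on the whole class $\mathcal P(\sigma,\rho,\mu)$. They make no assertion about the subclass of normal cones treated in [9]. Nor do they concern methods such as Tseng's [16], which also evaluate $F$ outside $T$ and admit steps of order $1$ when $\mu=0$.

The upper bounds for $m\le m_*$ need no perturbations. The ceiling for larger $m$ uses the freedom $W_n\ne W$, and we have not proved it under the restriction $W_n=W$. The constants $50$ and $500$ have not been optimized.

## 6. Examples

The first example separates three steps from two with explicit constants. The second shows why the argument of Lemma 5.1 cannot give the ceiling.

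**Example 6.1.** Let $\sigma=10^{-3}$, $\rho=4\sigma$ and $\mu=\frac74\sigma^2$. Then $2.249\sigma^2<\delta<2.25\sigma^2$, and Lemma 4.1(a) with $m=3$ gives $\gamma>0.68\sigma^2$. With coefficients as in Theorem 4.2, the perturbed three-step algorithm with errors converges for all data in $\mathcal P(\sigma,\rho,\mu)$.

On the other hand,
$$(\cos\vartheta+\mu)^2\cos2\vartheta\ge(1+2.4\sigma^2)(1-2\sigma^2)>1.$$
By Lemma 5.1, the same class contains the planar problem with $Tu=(\cos\vartheta+\mu)e^{i\vartheta}u$. For it, no error-free Mann or Ishikawa iteration started at $u_0\ne0$ converges to the solution, whatever its coefficients in $[0,1]$.

**Example 6.2.** Let $\rho>0$ be arbitrary. The disc $D$ meets the real axis in the segment between $0$ and $1-\rho\sigma$, so it avoids $[1,\infty)$. Lindelöf's summation theorem [5] states that
$$1+\sum_{j\ge1}j^{-\varepsilon j}z^j\to\frac1{1-z}\qquad(\varepsilon\downarrow0),$$
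uniformly on compact subsets of $\mathbb C\setminus[1,\infty)$.

Choose $\varepsilon$ small, then $m$ large, and take inner coefficients with $\pi_j=j^{-\varepsilon j}$ for $1\le j<m$. Then $|P|\le1/2$ on $D$. With $a_{n,m}=1$, each error-free iteration at least halves the error for every mapping $T=zI$, $z\in D$. Nevertheless, if $\sigma$ and $\rho$ are as in Theorem 5.1, the same algorithm diverges on a perturbed problem in $\mathbb R^4$.
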